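# Multi-dimensional Parametric Mincuts Need One Mincut per Constraint Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Jung and Kohli gave an algorithm, DualSearch, that finds all solutions of a constrained MAP problem exposed by its Lagrangian dual. It computes a new mincut for every solution, although for a single label count all solutions together cost about one mincut. We show that, under the Strong Exponential Time Hypothesis, this saving does not extend to their constraints. With $m\ge2$ label counts on a grid of $n$ voxels, the optimal running time is $n^{m+1\pm o(1)}$. With boundary length, alone or together with size, finding $N\le n$ solutions takes time $Nn^{1\pm o(1)}$. The same product bound holds at every polynomial output size for one linear constraint on a four-neighbour image, and for parametric shortest paths in planar graphs. For size and boundary length on four-neighbour images, we prove a lower bound of $n^{3/2-o(1)}$ under the APSP hypothesis, with at most $n$ solutions.

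## 1 Introduction

MAP inference in a binary Markov random field with a pairwise submodular energy is a minimum cut problem. In segmentation one often knows statistics of the desired labelling, such as its area, its boundary length, or the number of foreground pixels in given regions. Attaching a multiplier to each statistic gives a family of mincut problems. Every minimizer in this family is optimal among the labellings with the same statistics.

For one label count the minimizers are nested, and the whole family costs little more than one member [11, 3]. Lim, Jung and Kohli [17] treat several statistics at once. Their algorithm DualSearch calls a mincut oracle at every vertex of a polyhedral model of the dual. For size and boundary length on images of $120\times120$ pixels, they report up to about 325,000 solutions, and hence hundreds of thousands of mincuts.

These mincuts share one graph, and their capacities differ only through a few parameters. One might therefore hope to share the work among them. For label counts, where the minimizers are nested along every coordinate direction, one might expect to save at least a factor of $n$. We show that in the worst case no polynomial factor can be saved.

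### 1.1 Our contribution

All our hard energies consist of unary terms and one uniform smoothness weight. The algorithm sees the whole input and only has to report the statistics and energy of each solution. Thus the bounds come neither from an oracle model nor from the cost of writing labellings.

In the table, an *image* is a four-neighbour grid, and a *slab* is a six-neighbour voxel grid of bounded thickness. The grid has $n$ vertices, and $N=n^\alpha$ bounds the number of solutions.

| Constraints | Grid | Lower bound | Upper bound | |
|---|---|---|---|---|
| $m\ge2$ label counts | slab | $n^{m+1-o(1)}$ | $n^{m+1+o(1)}$ | Theorem 1 |
| boundary, with or without size, $\alpha\le1$ | slab | $Nn^{1-o(1)}$ | $Nn^{1+o(1)}$ | Theorem 2 |
| the same, $\alpha=1$ | image | $n^{3/2-o(1)}$ | $n^{2+o(1)}$ | Theorem 3 |
| one signed linear constraint, any $\alpha>0$ | image | $Nn^{1-o(1)}$ | $Nn^{1+o(1)}$ | Theorem 4 |

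Theorem 3 assumes the all-pairs shortest paths (APSP) hypothesis and leaves a gap. The other three assume the Strong Exponential Time Hypothesis (SETH) and are tight. In particular, a second label count raises the complexity from almost linear to cubic, although the output is only quadratic.

### 1.2 Related work

For one parameter, DualSearch is the method of Eisner and Severance [9], used for non-nested problems in vision by Kolmogorov, Boykov and Rother [15]. See [19] for a survey.

The classical lower bounds concern the *number* of solutions. It can be exponential for parametric cuts [5], even with two monotone parameters [2]. It can be $n^{\Omega(\log n)}$ for shortest paths [5, 18], even in planar graphs [10]. Disser and Skutella [8] proved NP-hardness of questions about parametric flows by hiding a Partition instance in an exponentially long sequence of breakpoints. These results do not exclude running time nearly linear in the input plus the output. We know of no earlier result that excludes it for parametric mincuts or shortest paths.

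The closest bounds on time concern *dynamic* problems: maximum flow [7, 21] and planar shortest paths [1]. There the reduction supplies a sequence of updates. Here all capacities are affine in the parameters, so the instance must generate its own updates.

We borrow several ideas:

- Section 3.2 uses the recursion of Carstensen [5] and Mulmuley and Shah [18], made planar by Gajjar and Radhakrishnan [10]. Our version keeps the range of slopes within a constant factor of the number of decoded values, which the tight bounds require.
- Section 3.3 uses Williams's splitting of a formula [23], with an incidence graph of the kind used in [7].
- Unary encodings of labels are standard [14], and encoding a matrix in a planar grid follows the approach of [1].
- Stopping an enumeration algorithm early to solve a decision problem goes back to [16]; see also [4].

## 2 Setup and preliminaries

### 2.1 Energy minimization with constraints

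Let $G=(V,E)$ be an image or a slab with $n$ vertices. For $x\in\{0,1\}^V$, the *size* is $|x|=\sum_u x_u$ and the *boundary length* is $\partial(x)=\sum_{uv\in E}|x_u-x_v|$. A *label count* is $\sum_{u\in V_i}x_u$ for a set $V_i\subseteq V$. We consider Ising energies
$$f(x)=\sum_{u\in V}\phi_ux_u+W\partial(x).$$

Given statistics $H=(h_1,\dots,h_m)$, with $m$ fixed, and a full-dimensional box $S\subset\mathbb R^m$, put
$$L(x,\lambda)=f(x)+\lambda^TH(x),\qquad g(\lambda)=\min_xL(x,\lambda).$$
All input numbers are integers of absolute value $n^{O(1)}$, and $L(\cdot,\lambda)$ is pairwise submodular for $\lambda\in S$.

**Definition 1 (Enumeration problem).** The *characteristic set* $\chi_g$ consists of the minimizers of $L(\cdot,\lambda)$ for $\lambda\in S$, where minimizers with the same statistics are identified. The *enumeration problem* is to output the vectors $(H(x),f(x))$ for a set $X\subseteq\chi_g$ such that $g(\lambda)=\min_{x\in X}L(x,\lambda)$ on $S$.

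Given such an output, we can evaluate $g$ at any list of collinear points in near-linear time, by computing a lower envelope of lines.

DualSearch makes at most $|\mathcal V_g|+|\chi_g|$ oracle calls, where $\mathcal V_g$ is the vertex set of the graph of $g$ over $S$ [17, Theorem 2]. Standard arguments give the following upper bounds. Lemmas 1–5 are proved in Appendix A.

**Lemma 1.** *Suppose that $H$ takes its values in a given box of $C$ integer points. Then DualSearch makes $O(C)$ oracle calls, and the enumeration problem can be solved in time $Cn^{1+o(1)}$. If $m=1$, or if $m=2$ and $|\chi_g|\le n$, DualSearch solves it in time $|\chi_g|n^{1+o(1)}$.*

### 2.2 Hardness assumptions

We allow randomized algorithms with bounded error, and use the hypotheses in the following forms.

- **SETH** [13] implies that there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $\nu$ variables and $d\ge\nu$ clauses can be decided in time $2^{(1-\varepsilon)\nu}d^{O(1)}$.
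- **The APSP hypothesis** implies [22] that there is no $\varepsilon>0$ for which the following can be decided in time $O(k^{3-\varepsilon})$. Given $k\times k$ matrices $X,Y,Z$ with polynomially bounded integer entries, is there a *negative triangle*, that is, a triple with $X_{iu}+Y_{uj}+Z_{ij}<0$?

We say that a problem *needs time $n^{\gamma-o(1)}$* if for every $\varepsilon>0$ there is a polynomial bound on the input numbers under which time $O(n^{\gamma-\varepsilon})$ is impossible. When we restrict $|\chi_g|$, the restriction applies to the running time guarantee. The algorithm must be correct whatever the output size.

## 3 Constructing hard energies

### 3.1 Implication systems

We first build closure problems [20] with one parameter $t$, and then place them in a grid.

**Definition 2 (System).** A *system* consists of Boolean variables $\xi_u$, an acyclic set of implications $\xi_u\le\xi_{u'}$, and weights $\theta_u+\omega_ut$ with integer coefficients. We call $\omega_u$ the *slope* of $u$. There are two terminals $\sigma$ and $\tau$, the latter of weight zero, and every variable lies on a path of implications from $\tau$ to $\sigma$.

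A *state* is an assignment that satisfies the implications and has $\xi_\sigma=1$ and $\xi_\tau=0$. Its weight is $\sum_u(\theta_u+\omega_ut)\xi_u$. The *value* $v(t)$ is the least weight of a state. It is a concave function of $t$.

**Definition 3 (Drawing).** A *drawing* assigns disjoint connected regions of a two- or three-dimensional box of cells to the variables. The two regions of each implication must contain adjacent cells. The region of $\sigma$ contains the bottom layer, and that of $\tau$ contains the top layer. The *size* is the number of cells of the box. The drawing is *wide* if the region of each $u$ has at least $|\omega_u|$ cells.

We may *pad* a drawing by widening the box and extending its top and bottom layers. We also use three constructions.

- **Chain.** Given affine functions $w_1,\dots,w_k$, take variables $\sigma=u_1\ge u_2\ge\dots\ge u_k\ge\tau$, with weights $w_1,w_2-w_1,\dots,w_k-w_{k-1}$. The $k$ states have weights $w_1,\dots,w_k$.
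- **Sum.** Place systems side by side and identify corresponding terminals, adding their weights. The values add.
- **Stack.** Place $T'$ above $T$, and merge the terminal $\tau$ of $T$ with the terminal $\sigma'$ of $T'$. Give the merged variable the weight of $\sigma'$ minus the total weight of all variables of $T$. If it is 0, all of $T'$ is 0, and we obtain the states of $T$. If it is 1, all of $T$ is 1, and we obtain the states of $T'$. Weights are preserved, so the value is the minimum of the two values.

**Lemma 2.** *From a drawing of size $s$ one can compute, in $O(s)$ operations, a grid whose sides are a constant multiple of those of the drawing, a map $\xi\mapsto x(\xi)$ from states to labellings, and a function $\Pi$ equal to $\partial$ plus an integer affine function, such that:*

*(a) each coordinate of $x(\xi)$ is constant or a copy of a variable, and each variable has at least as many copies as it has cells;*

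*(b) $\Pi(x)=0$ if $x=x(\xi)$ for a state $\xi$, and $\Pi(x)\ge1$ otherwise;*

*(c) if the drawing is wide, $\partial(x(\xi))-2\sum_u\omega_u\xi_u$ is a known constant.*

To *embed* a system, put the unary cost $\theta_u$ on one copy of each $u$ and add $W\Pi$, dropping its constant term. Choose $W$ after $H$ and $S$, larger than all multipliers in $S$ and than twice the absolute value of the rest of $L$. The result is an Ising energy, $L$ is submodular on $S$, and every minimizer has the form $x(\xi)$.

The size constraint counts every vertex and could create many unwanted solutions. The next lemma prevents this by placing the system between two copies of a chain.

**Lemma 3.** *Let a system with value $v$ have a wide drawing of size $s$. Let $(t_k,c_k)$, $1\le k\le N$, be integer points with $t_1<\dots<t_N$ and $2\le N=O(s)$. Suppose that their piecewise linear interpolant is concave and has integer slopes of absolute value $O(s)$.*

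*For $H=\partial$, and for $H=(|x|,\partial)$, one can construct in $O(s)$ operations an instance whose grid has sides within a constant factor of those of the drawing, such that:*

*(a) if $v(t_k)>c_k$ for all $k$, then $|\chi_g|\le2N$;*

*(b) from a solution of the enumeration problem one can decide in near-linear time whether $v(t_k)<c_k$ for some $k$.*

### 3.2 Reading the digits of the parameter

We next construct a small system that reacts separately to each digit of $t$. Fix a constant $r\ge2$. For a positive integer $P$, let
$$K=2^r-1,\qquad B=8rKP,\qquad B_a=B^{r-a}\quad(1\le a\le r).$$
For $y\in\{0,\dots,P\}^{\{0,\dots,K\}}$, write $z_\ell=y_\ell-y_{\ell-1}$. The *level* $\operatorname{lv}(\ell)$ of $\ell\in\{1,\dots,K\}$ is the largest $a$ such that $2^{a-1}$ divides $\ell$. Thus the levels read $1,2,1,3,1,2,1,\dots$

For $b<\operatorname{lv}(\ell)$, the indices $\ell^\pm=\ell\pm2^{b-1}$ lie in $\{1,\dots,K\}$ and have level $b$. Define
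$$D_{\ell,b}=y_{\ell^+-1}\,z_{\ell^+}-y_{\ell^-}\,z_{\ell^-},$$
$$F(y,t)=\sum_{a=1}^r\ \sum_{\operatorname{lv}(\ell)=a}\Big(B_a^2z_\ell^2-2B_at\,z_\ell+2B_a\sum_{b<a}B_bD_{\ell,b}\Big).$$
For $\delta\in\{-P,\dots,P\}^r$, put $t(\delta)=\sum_aB_a\delta_a$. We say that $y$ *spells* $\delta$ if $z_\ell=\delta_{\operatorname{lv}(\ell)}$ for all $\ell$. This condition leaves the starting point $y_0$ free.

**Lemma 4.** *There is an explicit integer quadratic form $c$ such that $F(y,t(\delta))=c(\delta)$ if $y$ spells $\delta$, and $F(y,t(\delta))\ge c(\delta)+1$ otherwise.*

**Example.** For $r=2$,
$$F=B^2(z_1^2+z_3^2)-2Bt(z_1+z_3)+z_2^2-2tz_2+2B(y_2z_3-y_1z_1).$$
At $t=Bi+j$, the large terms force $z_1=z_3=i$. The last term then equals $2Biz_2$ and cancels the leading digit in $-2tz_2$, which forces $z_2=j$. Substitution gives
$$c(i,j)=j^2-2t^2.\tag{1}$$

**Lemma 5.** *Let $\psi_1,\dots,\psi_K:\{0,\dots,P\}^2\to\mathbb Z$ be bounded in absolute value by a positive integer $U$, and let $A=4KU$. One can construct, in $O(P^2)$ operations, a system with a two-dimensional drawing of size $O(P)\times O(P)$ such that*
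$$v(A\,t(\delta))=A\,c(\delta)+\min_{y\text{ spells }\delta}\ \sum_{\ell=1}^K\psi_\ell(y_{\ell-1},y_\ell)$$
*whenever some $y$ spells $\delta$. The absolute values of its slopes sum to $O(P^r)$. For $r=2$ the drawing is wide.*

We call this system a *reader*.

### 3.3 Testing many assignments at once

Let $\Phi$ be a CNF formula with clauses $1,\dots,d$. Split its variables into two parts, and let $Q$ be the number of assignments $q$ to the second part. We may assume that no $q$ satisfies all clauses by itself.

Suppose that for each clause $j$ we have a system $T_j$ with a distinguished nonterminal variable $\zeta_j$. Take the sum of these systems. For each $q$, add a variable $\eta_q\ge\tau$ of weight $-2$, and impose $\eta_q\le\zeta_j$ for every clause $j$ that $q$ does not satisfy. We call the result the *tester*.

**Lemma 6.** *Fix $t$, a number $c_0$, and an assignment $p$ to the first part. Suppose that, for every $j$, the least weight of a state of $T_j$ is*

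- *$c_0$ subject to $\zeta_j=0$;*
- *$c_0$ subject to $\zeta_j=1$, if $p$ satisfies clause $j$;*
- *at least $c_0+2Q$ subject to $\zeta_j=1$, if it does not.*

*Then the tester has value $dc_0-2\,\#\{q:(p,q)\text{ satisfies }\Phi\}$ at $t$.*

*Proof.* A state with $\zeta_j=1$ for a clause not satisfied by $p$ has weight at least $dc_0+2Q-2Q=dc_0$. In any other state, $\eta_q=1$ implies that $(p,q)$ satisfies $\Phi$. This proves the lower bound. To attain it, set $\zeta_j=1$ exactly for the clauses that $p$ satisfies, and set $\eta_q=1$ wherever this is allowed. ∎

## 4 Lower bounds for specific constraints

### 4.1 Label counts

We first connect readers to a formula. Fix constants $r\ge3$ and $r_0\ge2$. After adding dummy variables, $\Phi$ has $\nu=(r+r_0)\beta$ variables. The second part has $r_0\beta$ of them, so $Q=2^{r_0\beta}$. The first part consists of $r$ groups of $\beta$ variables, and we encode its assignments by $\delta\in\{0,\dots,2^\beta-1\}^r$.

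Take $P=K2^\beta$, so that every such $\delta$ is spelled by a sequence with $y_0=0$. Take $U=2Q$. Let $R_0$ be the reader in which all $\psi_\ell$ vanish.

For a clause $j$ and a group $a$, consider the reader whose only nonzero function is $\psi_{2^{a-1}}$. Its value at $(y,y')$ is 0 if $y'-y$ encodes an assignment to group $a$ that satisfies clause $j$, and $U$ otherwise. Let $R_j$ be the stack of these $r$ readers. By Lemma 5, the values at $A\,t(\delta)$ are
$$v_{R_0}=Ac(\delta),\qquad v_{R_j}=Ac(\delta)+U\cdot[\delta\text{ does not satisfy clause }j].\tag{2}$$

Deciding $\Phi$ in time $d^{O(1)}2^{\nu-\beta}$ would refute SETH. This budget suffices to build an instance with $d^{O(1)}2^{(r_0+2)\beta}$ vertices and to examine all $2^{r\beta}$ points $A\,t(\delta)$.

**Theorem 1.** *Assume SETH, and fix $m\ge2$ and $0<\rho\le1$. The enumeration problem for Ising energies on slabs, with $m$ label counts on disjoint sets of at most $n^\rho$ vertices each, needs time $n^{1+m\rho-o(1)}$.*

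There are $O(n^{m\rho})$ constraint instances, so this matches Lemma 1 for every $\rho$.

*Proof.* Suppose that time $O(n^{1+m\rho-\varepsilon})$ is possible. Choose a large constant $r_0$, and let $r=\lfloor m(\rho r_0-2)\rfloor$.

*The system.* Let $T_j$ be the stack of $R_j$ above $R_0$, and let $\zeta_j$ be the merged terminal. By (2) and Lemma 6, $\Phi$ is satisfiable if and only if the tester has $v(A\,t(\delta))<dAc(\delta)$ for some $\delta$.

Call the nonterminal variables of the $T_j$ *core* variables. There are $O(dP^2)$ core variables and implications between them. Their slopes are at most $J^m$ in absolute value, for an integer $J=O(2^{r\beta/m})$ with $J\ge2$. The variables $\eta_q$ have slope zero.

*Replacing slopes by counts.* Define $\gamma\in\mathbb Z^m$ by
$$\gamma_i=J^{m-1}+J^{i-1}\quad(i<m),\qquad\gamma_m=-J^{m-1}.$$
We claim that every integer $\omega$ with $|\omega|\le J^m$ equals $\sum_ik_i\gamma_i$ for nonnegative integers $k_i=O(J)$. Write
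$$\omega=\sum_{i<m}e_iJ^{i-1}+eJ^{m-1},\qquad 0\le e_i<J,\quad|e|\le J.$$
The coefficients $e_1,\dots,e_{m-1}$ and $\sum_{i<m}e_i-e$ represent $\omega$. Since $J\gamma_{m-1}+(J+1)\gamma_m=0$, we may add $J$ and $J+1$ to the last two coefficients. All coefficients are then nonnegative, which proves the claim. Let $k_{u,i}$ be the coefficients for the slope of the core variable $u$.

*The drawing.* Use four layers, with $\sigma$ at the bottom and $\tau$ at the top. In the second layer, give each core variable a full row. In the third layer, give a full column to each $\eta_q$ and one to $\tau$. For each implication between core variables, give a further column to one of its two ends. Every column is adjacent to every row, so this is a drawing.

Make the rows long enough to have $\sum_ik_{u,i}$ cells. Length $O(dP^2+Q+J)$ suffices, so the size is $O(d^22^{(r_0+2)\beta})$.

*The instance.* Embed the tester. Put $k_{u,i}$ copies of each core variable $u$ into $V_i$, using different copies for different $i$. Then
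$$|V_i|=O(dP^2J)=O(d\,2^{\rho r_0\beta}).$$
Padding gives $|V_i|\le n^\rho$ with $n=d^{O(1)}2^{(r_0+2)\beta}$. Let $S$ be a box containing all the points $A\,t(\delta)\gamma$. All numbers are polynomially bounded in $n$.

By the choice of the counts, $g(t\gamma)$ equals $v(t)$ plus a known affine function. Solving the enumeration problem therefore decides $\Phi$. The time is $d^{O(1)}2^{\kappa\beta}$, where
$$\kappa=(r_0+2)(1+m\rho-\varepsilon)\le r+r_0+4m+3-\varepsilon r_0.$$
For large $r_0$ this is at most $r+r_0-1$, contradicting SETH. ∎

### 4.2 Size and boundary length

**Theorem 2.** *Assume SETH, and fix $0<\alpha\le1$. For Ising energies on slabs, with $H=\partial$ or $H=(|x|,\partial)$, the enumeration problem needs time $n^{1+\alpha-o(1)}$ on instances with $|\chi_g|\le n^\alpha$.*

*Proof.* Split the variables of $\Phi$ so that the first part has $N=2^{\lfloor\alpha\nu/(1+\alpha)\rfloor}$ assignments, numbered $1,\dots,N$. Then $N\le Q^\alpha$ and $Q^{1+\alpha}=O(2^\nu)$. We may assume $N\ge2$.

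Let $T_j$ be the chain with states $(\zeta,p)\in\{0,1\}\times\{1,\dots,N\}$, in lexicographic order, and state weights
$$2Q\big(p^2+\zeta\cdot[p\text{ does not satisfy clause }j]\big)-2pt.$$
Let $\zeta_j$ be the variable that changes between $(0,N)$ and $(1,1)$. At $t_k=2Qk$ we have $2Qp^2-2pt_k=2Q(p-k)^2-2Qk^2$. Hence Lemma 6 applies to assignment $k$ with $c_0=-2Qk^2$.

Put $c_k=-2dQk^2-1$. If $\Phi$ is unsatisfiable, the tester has $v(t_k)>c_k$ for all $k$. If $\Phi$ is satisfiable, then $v(t_k)<c_k$ for some $k$. The interpolant of the points $(t_k,c_k)$ has the decreasing integer slopes $-d(2k+1)$.

Draw the tester in four layers, with $\sigma$ at the bottom. Row $j$ of the second layer holds the nonterminal variables of $T_j$ in order. The variable $\zeta_j$ has slope $2N-2$ and receives $2N+Q$ cells. Each other variable has slope $-2$ and receives two cells. In the third layer, each $\eta_q$ receives a column that crosses all the $\zeta_j$. The remaining cells go to $\tau$. This drawing is wide and has size $\Theta(dQ)$.

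Apply Lemma 3, padding by a constant factor so that $2N\le n^\alpha$. Suppose that an algorithm takes time $O(n^{1+\alpha-\varepsilon})$ when $|\chi_g|\le n^\alpha$, where $0<\varepsilon<\alpha$. Run it with this time limit. If it does not finish, answer "satisfiable", which is justified by Lemma 3(a). Otherwise decide by Lemma 3(b). The total time is $d^{O(1)}2^{\nu(1-\varepsilon/(1+\alpha))}$, contradicting SETH. ∎

The Lagrangian $f+t\partial$ is a unary energy plus $(W+t)\partial$, and $\partial$ takes only $O(n)$ values. Under SETH, tracing the optimal Ising segmentation of a slab through all smoothness weights therefore has complexity $n^{2\pm o(1)}$.

## 5 Applications

### 5.1 Segmentation of four-neighbour images

The tester needs crossing wires, so images require other constructions. We begin with the setting of the DualSearch experiments in [17]. The free starting point of a reader takes the place of the variables $\eta_q$.

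**Theorem 3.** *Assume the APSP hypothesis. For Ising energies on images, with $H=\partial$ or $H=(|x|,\partial)$, the enumeration problem needs time $n^{3/2-o(1)}$ on instances with $|\chi_g|\le n$.*

*Proof.* Let $X,Y,Z$ be indexed by $\{-J,\dots,J\}$, duplicating an index if necessary. Let $U$ be a positive integer at least four times every entry in absolute value. We use two readers with $r=2$, $P=6J$ and $\psi_3=0$. Whenever a matrix index below is out of range, the function takes the value $U$.

The first reader has
$$\psi_1=2X_{y_1-y_0,\;y_1-3J},\qquad\psi_2=2Y_{y_1-3J,\;y_2-y_1}.$$
A sequence spelling $(i,j)$ is determined by $u=y_1-3J$. For $|i|,|j|\le J$, every $u$ with $|u|\le J$ occurs, and any other $u$ costs $2U$. So the minimum in Lemma 5 is $2\min_u(X_{iu}+Y_{uj})$.

The second reader has
$$\psi_1=U\cdot[y_0\ne3J],\qquad\psi_2=2Z_{y_1-3J,\;y_2-y_1}.$$
The sequence with $y_0=3J$ costs $2Z_{ij}\le U/2$, and every other costs at least $U/2$. So its minimum is $2Z_{ij}$.

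The sum of the two readers has a wide drawing of size $\Theta(J^2)$. By (1), for $t=Bi+j$ with $|i|,|j|\le J$,
$$v(At)=2A(j^2-2t^2)+2\min_u(X_{iu}+Y_{uj}+Z_{ij}).$$

Consider the $N=(2J+1)^2$ points $\big(At,\ 2A(j^2-2t^2)-1\big)$. The graph of $v$ passes strictly above all of them if there is no negative triangle. Otherwise it passes strictly below one of them.

Their interpolant is concave, because they lie on the graph of $2v_0-1$, where $v_0$ is the value of the reader with all $\psi_\ell=0$. Between consecutive values $t<t'$ with the same $i$, its slope is $2(2j+1)-4(t+t')$. Between $(i,J)$ and $(i+1,-J)$ its slope is $-4(t+t')$. These are integers of absolute value $O(J^2)$.

Lemma 3 and padding give an image with $2N\le n=O(J^2)$. With a time limit as in Theorem 2, an $O(n^{3/2-\varepsilon})$ algorithm, $0<\varepsilon<1/2$, would detect negative triangles in time $J^{3-2\varepsilon+o(1)}$. ∎

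If the constraint may have signed integer coefficients, drawings need not be wide, and we obtain a tight bound on images.

**Theorem 4.** *Assume SETH, and fix any $\alpha>0$. For Ising energies on images with one linear constraint, the enumeration problem needs time $n^{1+\alpha-o(1)}$ on instances with $|\chi_g|\le n^\alpha$.*

*Proof.* Use the systems $R_0,R_1,\dots,R_d$ of Section 4.1, with $r_0$ large and $r=\lfloor\alpha(r_0+2)\rfloor$. For each assignment $q$ to the second part, form a sum of $d$ systems. Its $j$-th term is $R_0$ if $q$ satisfies clause $j$, and $R_j$ otherwise. Stack these $Q$ sums. By (2),
$$v(A\,t(\delta))=dAc(\delta)+U\min_q\#\{\text{clauses not satisfied by }(\delta,q)\}.$$
These values decide $\Phi$.

The drawing is two-dimensional and has size $O(dQP^2)=O(d\,2^{(r_0+2)\beta})$. Embed it, and let the constraint have coefficient $\omega_u$ on one copy of each $u$. Let $S$ contain all the points $A\,t(\delta)$. Then $g-v$ is a known constant on $S$.

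The weight of every state is a sum of the weights of $d$ reader states. Its slope is therefore an integer of absolute value $O(dP^r)$, which gives $|\chi_g|=O(d\,2^{r\beta})$. After padding, $|\chi_g|\le n^\alpha$ and $n=d^{O(1)}2^{(r_0+2)\beta}$. Finally, for any $\varepsilon>0$ and large $r_0$,
$$(r_0+2)(1+\alpha-\varepsilon)\le r+r_0+3-\varepsilon r_0\le r+r_0-1.$$
So time $O(n^{1+\alpha-\varepsilon})$ would refute SETH. ∎

### 5.2 Combinatorial optimization

Lim, Jung and Kohli also apply DualSearch to shortest paths and project selection. The lower bounds extend to both.

**Shortest path problem.** In an acyclic digraph, the Eisner–Severance method spends linear time per piece of the parametric distance. Under SETH this is optimal up to subpolynomial factors.

**Corollary 1.** *Assume SETH, and fix $\alpha>0$. In a planar acyclic digraph with $n$ arcs and lengths affine in $t$, computing the distance between two given vertices as a function of $t$ needs time $n^{1+\alpha-o(1)}$, even when this function has at most $n^\alpha$ pieces.*

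*Proof.* The implications in Theorem 4 form a plane acyclic digraph whose only source $\tau$ and only sink $\sigma$ lie on the outer face. Its states correspond to its directed cuts. By planar duality, these correspond to the directed paths between the two sides of the outer face in the acyclic dual.

Choose a spanning tree directed away from $\tau$, and add the weight of each variable $u$ to every arc of its tree path. This takes linear time using subtree sums. The tree path crosses the cut of a state once if $\xi_u=1$, and does not cross it otherwise. Hence the length of the dual path is the weight of the state, and the distance is $v(t)$. The counting in Theorem 4 applies unchanged. ∎

**Project selection problem.** The proof of Lemma 2 orients the grid so that the labellings $x(\xi)$ are the closed sets of a prerequisite relation, once the constant vertices are deleted. By Theorem 1, enumeration with quotas on $m\ge2$ disjoint groups needs time $n^{m+1-o(1)}$ under SETH, for $n$ projects and $O(n)$ prerequisites.

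## 6 Conclusions

Under SETH, the work of the mincuts in DualSearch cannot be shared so as to save a polynomial factor. This holds for two or more label counts, for boundary length on voxel grids, and for one signed linear constraint on images.

Two cases remain open. For boundary length on four-neighbour images, the exponent lies between $3/2$ and $2$. For size and boundary length with more than $n$ solutions, our lower bound stays at $n^{2-o(1)}$, while the upper bound grows to $n^{3+o(1)}$. Theorem 1 does not settle the second case, because it leaves the variables $\eta_q$ outside all counted sets.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

A mincut on $O(n)$ edges with capacities of polylogarithmic bit length takes time $n^{1+o(1)}$ [6].

Clearly $|\chi_g|\le C$. Consider a vertex of $g$ over the relative interior of a $j$-dimensional face of $S$, with $j\ge1$. Restrict $g$ to that face. The gradients of the pieces meeting at the vertex span a $j$-dimensional lattice polytope, which has volume at least $1/j!$. For distinct vertices these polytopes have disjoint interiors, and all lie in a box of volume at most $C$. Summing over the faces of $S$ gives $|\mathcal V_g|=O(C)$.

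For the total time we use the ellipsoid method [12, Chapter 6]. Given a separation oracle for a rational polyhedron, it optimizes a linear function and finds the dimension of the optimal face, in oracle time polynomial in the dimension and in the bit lengths of one inequality and the objective.

A mincut separates $\{(\lambda,z):\lambda\in S,\ z\le g(\lambda)\}$. For each of the $C$ integer points $b$, maximize $z-b^T\lambda$ over this polyhedron, using polylogarithmically many mincuts. The optimal face has dimension $m$ exactly when $b$ is the gradient of a piece of $g$. In that case the maximum is the energy of the corresponding labelling, and we output it with $b$. The total time is $Cn^{1+o(1)}$.

For $m\le2$ the skeleton kept by DualSearch is planar and has size $O(|\chi_g|)$, so there are $O(|\chi_g|)$ calls. An update takes constant work for $m=1$, and work near-linear in $|\chi_g|$ for $m=2$. This gives the last claim. ∎

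### A.2 Proof of Lemma 2

*The grid.* Let $\Delta$ be a large even constant. Replace each cell by a square or cube of side $\Delta+2$. If the cell belongs to a region, call the central square or cube of side $\Delta$ its *block*.

Join two blocks if their cells are adjacent and lie in the same region. Also join one adjacent pair of blocks for each implication. A join is a square or cube of side 2 that fills the gap between the centres of the facing sides. Assign it to one of the two blocks. A block with its assigned joins is a *piece*. Every vertex outside the pieces is *pinned* to a value chosen below.

*The orientation.* We orient every grid edge, reading $u\to u'$ as $x_u\le x_{u'}$.

- A piece is connected, and each of its edges lies on a four-cycle. By Robbins's theorem it has a strongly connected orientation, which we use.
- Two joined pieces meet in at least two edges. If they lie in one region, use both directions. Otherwise follow the implication.
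- Orient edges at pinned vertices so that the pinned values satisfy them: away from a pinned 0 and towards a pinned 1. Between equal pinned values, use either direction.

Also require one vertex in a piece of $\sigma$ to be 1, and one in a piece of $\tau$ to be 0. A labelling satisfies all arcs and prescribed values exactly when it copies a state onto the pieces and takes the pinned values elsewhere. This defines $x(\xi)$ and proves (a).

*The penalty.* The expression $\partial(x)-\sum_{u\to u'}(x_{u'}-x_u)$ is twice the number of violated arcs. Let $\Pi$ be this expression plus the number of violated prescribed values. This proves (b).

*The boundary length.* On the labellings $x(\xi)$ we have $\partial(x)=\sum_{u\to u'}(x_{u'}-x_u)$. Thus each piece contributes its label times the number of entering arcs minus the number of leaving arcs. This coefficient is even, since all vertices of the piece have even degree.

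Consider the edges with exactly one end in a given piece. There are at least $\Delta$ of them. All but a number bounded independently of $\Delta$ end at a pinned vertex that has no other neighbour in any piece. Such an edge contributes $+1$ if that vertex is pinned to 0, and $-1$ if it is pinned to 1.

Pin all other vertices outside the pieces to 0. For large $\Delta$ we can then give each piece any coefficient in $\{-2,0,2\}$, independently of the other pieces. In a wide drawing, give $|\omega_u|$ pieces of $u$ the coefficient $2\operatorname{sign}\omega_u$, and give its other pieces the coefficient 0. This proves (c). ∎

### A.3 Proof of Lemma 3

Let $w_k$ be the affine function through $(t_k,c_k)$ and $(t_{k+1},c_{k+1})$. Its coefficients are integers. Let $M$ be the chain with state weights $w_1,\dots,w_{N-1}$. By concavity, its value on $[t_1,t_N]$ is the interpolant, and the absolute values of its slopes sum to $O(s)$.

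Take a box of size $O(s)$ with the same base as the given drawing, and a path that visits its cells layer by layer. Assigning consecutive stretches of this path to the variables gives a wide drawing of $M$.

Stack a copy of $M$, the given system, and another copy of $M$, in this order. The two merged terminals have slopes $O(s)$. Inserting layers with $O(s)$ cells in total makes the drawing wide again.

Embed this stack with unary costs $2\theta_u$. Let the multiplier $t$ of $\partial$ range over $[t_1,t_N]$. Let the multiplier $\mu$ of the size range over any polynomially bounded interval containing 0. If $H=\partial$, read $\mu=0$. By Lemma 2(c), up to a known affine function of $t$,
$$L(x(\xi),(\mu,t))=2\sum_u(\theta_u+\omega_ut)\xi_u+\mu|x(\xi)|.$$
So $g(0,t_k)$ determines $\min\{v(t_k),c_k\}$, which proves (b).

For (a), suppose that $v(t_k)>c_k$ for all $k$, and let $t\in[t_k,t_{k+1}]$. Concavity of $v$ gives $v(t)>w_k(t)$. Let $\xi^-$ and $\xi^+$ be the states of weight $w_k$ in the lower and upper copies of $M$.

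Every state $\xi$ of the middle system satisfies $\xi^-\le\xi\le\xi^+$, and hence $|x(\xi^-)|\le|x(\xi)|\le|x(\xi^+)|$. It is therefore strictly worse than $\xi^-$ when $\mu\ge0$, and strictly worse than $\xi^+$ when $\mu\le0$. Only the $2(N-1)$ states of the two chains can be minimizers. ∎

### A.4 Proof of Lemma 4

Put $t=t(\delta)$ and $e_k=z_k-\delta_{\operatorname{lv}(k)}$. Since $\ell^+$ and $\ell^-$ have level $b$,
$$D_{\ell,b}=\delta_b\sum_{\ell^-<k<\ell^+}z_k+y_{\ell^+-1}e_{\ell^+}-y_{\ell^-}e_{\ell^-}.$$
Every index in the sum other than $\ell$ has level less than $b$. Hence
$$D_{\ell,b}=\delta_b\sum_{\ell^-<k<\ell^+}\delta_{\operatorname{lv}(k)}+\delta_be_\ell+E_{\ell,b},\qquad|E_{\ell,b}|\le P\sum_{\operatorname{lv}(k)\le b}|e_k|.$$

Substitute this into $F$, and let $c(\delta)$ collect the terms that contain no $e_k$ and no $E_{\ell,b}$. This gives
$$F(y,t)-c(\delta)=\sum_a\sum_{\operatorname{lv}(\ell)=a}\Big(B_a^2e_\ell^2-2B_ae_\ell\sum_{b>a}B_b\delta_b+2B_a\sum_{b<a}B_bE_{\ell,b}\Big).$$
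The right side vanishes when $e=0$.

We have $\big|\sum_{b>a}B_b\delta_b\big|\le PB_a/(B-1)\le B_a/8$. So the second term in each bracket is at most $B_a^2|e_\ell|/4$ in absolute value.

If $\operatorname{lv}(k)\le b<a$, then $B_aB_b\le B_{\operatorname{lv}(k)}^2/B$. There are at most $rK$ pairs $(\ell,b)$. So the third terms together have absolute value at most
$$\frac{2rKP}{B}\sum_kB_{\operatorname{lv}(k)}^2|e_k|=\frac14\sum_kB_{\operatorname{lv}(k)}^2|e_k|.$$
It follows that
$$F(y,t)-c(\delta)\ge\sum_kB_{\operatorname{lv}(k)}^2\Big(e_k^2-\frac{|e_k|}2\Big).$$
For $e\ne0$ the right side is positive. The left side is an integer, so it is at least 1. ∎

### A.5 Proof of Lemma 5

We construct a system whose value is the minimum over $y$ of
$$A\,F(y,t/A)+\sum_\ell\psi_\ell(y_{\ell-1},y_\ell).\tag{3}$$
The second sum varies by at most $2KU<A$, so Lemma 4 then gives the stated formula.

*Decomposition.* Every term of $F$ involves only two consecutive coordinates of $y$. Thus (3) equals $\sum_kC_k(y_{k-1},y_k)$, where each $C_k$ is affine in $t$ with integer coefficients.

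Let $k$ have level $b$. The square $z_k^2$ contributes $-2B_b^2$ to the coefficient of $y_{k-1}y_k$ in $F$. The index $k$ occurs at most once as an $\ell^+$ and at most once as an $\ell^-$. Each occurrence contributes at most $2B_b^2/B$, so the coefficient is at most $-1$. Consequently the mixed differences
$$\Gamma_k(i,j)=C_k(i,j)-C_k(i-1,j)-C_k(i,j-1)+C_k(i-1,j-1)$$
are independent of $t$ and at most $-A+4U\le0$. Telescoping gives
$$C_k(y,y')=C_k(y,0)+C_k(0,y')-C_k(0,0)+\sum_{i=1}^{y}\sum_{j=1}^{y'}\Gamma_k(i,j).\tag{4}$$

*The system.* Represent $y_k$ by a chain of variables $\xi_{k,i}=[y_k\ge i]$, $1\le i\le P$. These chains carry all terms of (4) except the double sum.

For each $k\ge1$, add a $P\times P$ array of variables $w_{ij}$ with weights $\Gamma_k(i,j)$. Impose
$$w_{ij}\le w_{i,j-1},\qquad w_{ij}\le w_{i-1,j},\qquad\tau\le w_{PP},$$
where $w_{i0}$ means $\xi_{k-1,i}$ and $w_{0j}$ means $\xi_{k,j}$. These implications allow $w_{ij}=1$ only when $i\le y_{k-1}$ and $j\le y_k$. Setting this whole rectangle to 1 is feasible, and it is optimal because the weights are nonpositive. It contributes the double sum in (4).

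Only the $(K+1)P$ chain variables have nonzero slopes, each of absolute value at most $2B^{r-1}$. Their total is $O(P^r)$.

*The drawing.* Draw chain $k-1$ as $P$ adjacent horizontal wires, numbered upwards. Place array $k$ at their right ends, so that wire $i$ meets row $i$.

Directly below the array, place another $P\times P$ square, and assign its cell in row $i$ and column $j$ to $\xi_{k,\min(i,j)}$. The region of $\xi_{k,j}$ then meets the bottom of column $j$ of the array, turns, and leaves the square to the right in row $j$. Continue these rows as the wires of chain $k$.

The result is a descending staircase with $K$ steps. Assign all cells below it to $\sigma$ and all cells above it to $\tau$, including an extra bottom and top row. Each wire numbered 1 meets $\sigma$, and each $w_{PP}$ meets $\tau$. Since $K$ is constant, the box has sides $O(P)$.

For $r=2$ the slopes are at most $2B=O(P)$ in absolute value. Giving each wire length at least $2B$ makes the drawing wide. ∎
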